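\documentclass{llncs}
\usepackage{amsmath,amssymb}

\DeclareMathOperator{\KS}{C}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\KExt}{KExt}
\DeclareMathOperator{\dep}{dep}
\DeclareMathOperator{\Dec}{Dec}
\DeclareMathOperator{\Tag}{tag}

\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bits}{\{0,1\}}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}

\title{Time-Bounded Kolmogorov Extractors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A Kolmogorov extractor turns several nearly independent strings into a nearly incompressible one. Two strings suffice if decompression is unrestricted or restricted in space. We restrict it to time $t$, at least a certain polynomial in the string length $n$, and ask how many bits can be obtained from $r\le\poly(n)$ strings. Without assumptions, we extract any $m=O(r\log t)$ bits in polynomial time from $r=\omega(\log t)$ strings of complexity $\omega(\log t)$. The deficiency of the output exceeds the dependency of the inputs by at most $O(\log t)$. This holds for every value of the dependency and conditionally on every auxiliary string. Under the exponential decisional Diffie--Hellman (DDH) assumption this conditional guarantee forces $m=O(r\log t)$, even for independent inputs of almost maximal complexity. Under ordinary DDH and for polynomial $t$, two strings cannot give $n^{\eps}$ bits with this guarantee.
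\end{abstract}

\section{Introduction}
Suppose that we are given a few strings, each of them somewhat complex, that have little information in common. Can we compute from them a string that is almost incompressible? Functions doing so are called Kolmogorov extractors. They were introduced by Fortnow et al.~\cite{FHPVW} and shown to be close to statistical extractors by Hitchcock et al.~\cite{HPV}. Zimand~\cite{zimand09,zimand10} found the best parameters for computable functions: two $n$-bit strings of complexity $k$ with dependency $\delta$ give about $2k$ bits with deficiency $\delta+O(\log n)$, and the loss of $\delta$ is unavoidable. See~\cite{survey} for a survey.

The question makes sense for resource-bounded complexity as well. Space bounds were considered in~\cite{FHPVW}, and Musatov~\cite{musatov} obtained Zimand's parameters for all space bounds above a polynomial. Both Zimand and Musatov argue that few pairs of simple strings have a simple output, so that such a pair can be described by its position in an enumeration. The enumeration takes little space but exponential time. Faster extractors, such as the recent ones of Li~\cite{li26}, do not help, because the slow algorithm is the one in the proof. Extractors for samplable sources~\cite{TV,BCGSZ} concern a different problem: their guarantee is statistical, and they rest on hardness assumptions. As far as we know, for polynomial-time complexity neither a nontrivial Kolmogorov extractor nor an impossibility theorem has been available.

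We prove both, and the bounds meet. Let $t$ be the time bound. Unconditionally, $r=\omega(\log t)$ strings of complexity $\omega(\log t)$ yield any $m=O(r\log t)$ bits, with loss $\delta+O(\log t)$ for every dependency $\delta$. The extractor runs in a fixed polynomial time. Its guarantee remains true when all complexities are conditioned on an arbitrary auxiliary string. Under the exponential DDH assumption, no polynomial-time function with this conditional guarantee has a longer output. Thus each string is worth $\Theta(\log t)$ bits, however complex it is. Ordinary DDH already excludes the conditional polynomial-time analogue of the two-string theorems of Zimand and Musatov. We also prove a bound relative to an oracle. It needs no assumption and no auxiliary string, and it limits even the gain in complexity rate.

Symmetry of information is another law that fails in polynomial time under cryptographic assumptions~\cite{LW}. Extraction turns out to behave differently: it fails for two strings and becomes provable for many.

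Section~\ref{pre} collects the tools. Section~\ref{main} contains the definitions and the statements, then an informal account of the arguments with their sources, and then the proofs.

\section{Preliminaries}\label{pre}
\subsection{Kolmogorov complexity}
Logarithms are binary, and $[q]=\{0,\dots,q-1\}$. A decompressor is a Turing machine $\V$ with two inputs, a program $p$ and a condition $w$. We fix a universal decompressor $\U$. It simulates any $\V$ with a constant increase in program length and a polynomial increase in time. The complexity $\KS^t(x\mid w)$ is the least length of a program $p$ such that $\U(p,w)$ prints $x$ within $t$ steps. The \emph{deficiency} of an $m$-bit string $z$ is $m-\KS^t(z\mid w)$.

\subsection{Extractors}
The only deep result we use is Li's two-source extractor for logarithmic entropy. We need one output bit and constant error.
\begin{theorem}[{\cite[Theorem 1.6]{li23}}]\label{li}
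There are an integer $c_0$ and a polynomial-time function $R\colon\bits^n\times\bits^n\to\bits$ such that, for all large $n$, each value of $R$ occupies at most a $0.57$ fraction of any rectangle whose sides have at least $n^{c_0}$ elements.
\end{theorem}
A string $a$ divides a set $S\subset\bits^n$ into two parts according to the value of $R(\cdot,a)$. It does so \emph{unevenly} if one part has more than $0.57|S|$ elements.
\begin{corollary}\label{split}
If $|S|\ge n^{c_0}$, then fewer than $2n^{c_0}$ strings divide $S$ unevenly.
\end{corollary}
\begin{proof}
Otherwise at least $n^{c_0}$ of them favour the same value. Together with $S$ they form a rectangle that contradicts Theorem~\ref{li}.\qed
\end{proof}

We also need a hash function with a short seed, of the kind used in~\cite{AGHP}. Let $n,r\le2^\ell$. A \emph{seed} is a pair $\sigma=(\alpha,\beta)$ of elements of the field of size $2^{20\ell}$, so it has $40\ell$ bits. Regard $v\in\bits^n$ as a polynomial of degree less than $n$ with coefficients $0$ and $1$. Let $H(v,\sigma)$ consist of the first $\ell$ bits of $\beta\cdot v(\alpha)$. A seed is \emph{bad} for a set $S$ if $H(\cdot,\sigma)$ takes some value on more than $(1+1/r)2^{-\ell}|S|$ elements of $S$.
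\begin{lemma}\label{hash}
If $|S|\ge2^{20\ell}$, then at most $2^{25\ell}$ seeds are bad for $S$.
\end{lemma}
\begin{proof}
This is the calculation behind the leftover hash lemma. Two distinct strings collide with probability at most $(n-1)2^{-20\ell}+2^{-\ell}$. Let $f_z$ be the frequency of the value $z$ on $S$. The expectation of
$$\sum_z(f_z-2^{-\ell})^2=\sum_z f_z^2-2^{-\ell}$$
is at most $1/|S|+(n-1)2^{-20\ell}\le2^{-19\ell}$. For a bad seed this sum exceeds $r^{-2}2^{-2\ell}\ge2^{-4\ell}$. Hence the fraction of bad seeds is at most $2^{-15\ell}$.\qed
\end{proof}

\subsection{Arithmetic coding}\label{coding}
Let a tuple be generated one coordinate at a time, each coordinate being drawn from a finite list with rational probabilities that depend on the earlier coordinates. Divide $[0,1)$ according to the first distribution, divide each part according to the second, and so on. A tuple of probability at least $2^{-e}$, where $e\ge0$ is an integer, receives a half-open interval containing a multiple of $2^{-e}$. This multiple is an $e$-bit code of the tuple. To decode it we follow the nested intervals. Only the distributions along one path have to be computed, and the remaining work is polynomial in their total size.

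\subsection{Diffie--Hellman groups}
A \emph{family of groups} provides, for each large $\lambda$, a group $G=G_\lambda$ of prime order $P\ge2^\lambda/16$ with a generator $g$. Its elements have unique $\lambda$-bit representations. Given a description of $\poly(\lambda)$ bits, which includes $P$ and $g$, one can recognize and multiply elements in polynomial time. Examples are elliptic curves of prime order and quadratic residues modulo safe primes.

Call $G$ \emph{$D$-hard} if $D\le P$ and no circuit of size $D$ distinguishes $(g^a,g^b,g^{ab})$ from $(g^a,g^b,g^c)$ with advantage above $1/D$, for uniform $a,b,c\in\Z_P$. The \emph{DDH assumption} says that some family is $\lambda^{\omega(1)}$-hard. The \emph{exponential DDH assumption} says that some family is $2^{\gamma\lambda}$-hard for a constant $\gamma>0$. The latter is conjectured for elliptic curves and is used, for example, in~\cite{zhandry}.

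For a vector or matrix $M$ over $\Z_P$, the expression $g^M$ is understood entrywise. A \emph{lossy} $j\times j$ matrix is $\mathbf u\mathbf v^\top$, where the first entry of $\mathbf u$ is $1$ and all other entries of $\mathbf u$ and $\mathbf v$ are independent and uniform. The next lemma is standard and follows from the self-reduction in~\cite{NR}.
\begin{lemma}\label{matrix}
If $G$ is $D$-hard, then a circuit of size $D-\poly(j,\lambda)$ that receives $g^M$ distinguishes uniform $M$ from lossy $M$ with advantage at most $2j/D$.
\end{lemma}
\begin{proof}
In the $i$-th hybrid, rows $2,\dots,i$ are random multiples of the first row, and all other rows are uniform. Given $(g^a,g^b,g^c)$, take uniform $\mathbf s,\mathbf s'\in\Z_P^j$. Let the first row be $b\mathbf s+\mathbf s'$ and the $i$-th row be $c\mathbf s+a\mathbf s'$, and fill the other rows as in the $i$-th hybrid. All this can be done in the exponent. If $c=ab$ we get hybrid $i$. If $c\ne ab$ the two rows are independent and uniform, and we get hybrid $i-1$. So each step contributes at most $1/D+1/P$.\qed
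\end{proof}

We shall read arbitrary strings as long sequences of group elements, and we cannot afford to lose a constant factor for each element.
\begin{lemma}\label{digits}
Let $1/\eps\ge2$ be an integer with $32\eps^{-3}\le2^\lambda$. There are an integer $q$ with $(1-\eps)P\le q\le P$, a set $J\subset[q]$ with $|J|\ge(1-\eps)q$, and an injection $\varphi\colon J\to G$ with the following property. Given $2\lambda$ bits of advice, one can recognize $J$ and $\varphi(J)$ and compute $\varphi$ and $\varphi^{-1}$ in time $\poly(\lambda,1/\eps)$.
\end{lemma}
\begin{proof}
Let $Q$ be the power of two in $[16\eps^{-3},32\eps^{-3})$. Cut $\bits^\lambda$ into intervals of $Q$ strings. Apply a random affine permutation of the field of size $2^\lambda$, and call the images of the intervals \emph{windows}. The number of group elements in a window has mean $\mu=QP2^{-\lambda}\ge\eps^{-3}$. Its variance is at most $\mu$, since two distinct points go to a uniform pair of distinct points. Put $s=\lceil(1-\eps)\mu\rceil\le\mu$. By Chebyshev's inequality a window has fewer than $s$ group elements with probability at most $\eps$. Fix a permutation for which at most an $\eps$ fraction of windows do. It is the advice.

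Let $q=s2^\lambda/Q$, and identify $[q]$ with the pairs (window, rank from $1$ to $s$). Define $\varphi$ of a pair to be the group element of that rank in that window, if there is one. Both directions are computed by scanning one window.\qed
\end{proof}

\section{Main result}\label{main}
\subsection{Overview}
Let $x=(x_1,\dots,x_r)$ be a tuple of $n$-bit strings. A \emph{$(\V,t)$-description of $x$ given $w$} is a tuple $p=(p_1,\dots,p_r)$ such that $\V(p_i,w)$ prints $x_i$ within $t$ steps for each $i$. We always require that $w$ and the $p_i$ have length at most $t$. The \emph{dependency} at time $T$ is the number of bits saved by describing the strings together:
$$\dep^T(p)=\sum_{i=1}^r|p_i|-\KS^T\bigl(x\mid w,|p_1|,\dots,|p_r|\bigr).$$
For $r=2$, empty $w$ and shortest $\U$-programs, this is the quantity used in~\cite{musatov}, with time in place of space and up to a logarithmic term. We put the lengths in the condition and allow any $\V$, because otherwise the costs of separating and translating $r$ programs would accumulate.

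A family $\KExt\colon(\bits^n)^r\to\bits^m$, computable in time $\poly(n)$, is a \emph{Kolmogorov extractor with time bound $t$ and threshold $k$} if the following holds. For every $\V$ there is a constant $c$ such that, for all large $n$, all $w$, and all $(\V,t)$-descriptions $p$ of a tuple $x$ given $w$ with every $|p_i|\ge k$,
\begin{equation}\label{def}
\KS^t(\KExt(x)\mid w)\ \ge\ m-\dep^{t^c}(p)-c\log t.
\end{equation}
Here $r$, $m$, $t$ and $k$ are functions of $n$. The extractor receives neither $w$ nor $p$. In particular, it cannot simply search for a string that is incompressible given $w$.

Our main theorem determines how large $m$ can be.
\begin{theorem}\label{threshold}
Let $r\le\poly(n)$ and $m\le rn$ be computable in time $\poly(n)$, and let $t$ be at least a sufficiently large fixed power of $rn$.
\begin{enumerate}
\item[(a)] If $r=\omega(\log t)$, $k=\omega(\log t)$, $k\le n$ and $m=O(r\log t)$, then there is a Kolmogorov extractor with time bound $t$ and threshold $k$.
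\item[(b)] Assume exponential DDH. If there is a Kolmogorov extractor with time bound $t$ and threshold $1\le k\le n-\omega(\log t)$, then $m=O(r\log t)$.
\item[(c)] Assume DDH and let $t\le\poly(n)$. If there is an extractor as in (b), then $m\le r\cdot n^{o(1)}$.
\end{enumerate}
\end{theorem}
Parts (b) and (c) put no lower bound on $r$. For two strings, (b) leaves only $m=O(\log t)$, where (\ref{def}) says nothing. The theorem follows from two more precise statements.

\begin{theorem}\label{upper}
There is a constant $c_1$ with the following property. Let $\ell$ be an integer with $\log\max\{n,r\}\le\ell\le\min\{n,r\}/c_1$, and let $m=\lfloor r/3\rfloor\ell$. There is a function $\KExt\colon(\bits^n)^r\to\bits^m$, computed by a single algorithm in time $\poly(n,r)$, such that
$$\KS^t(\KExt(x)\mid w)\ \ge\ m-\dep^T(p)-c\log t,\qquad T=(2^\ell t)^c,$$
for all $t\ge\max\{n,r\}$, all $w$, and all $(\V,t)$-descriptions $p$ of $x$ given $w$ with every $|p_i|\ge c_1\ell$. The constant $c$ depends only on $\V$. The same holds for each prefix of the output, with its length in place of $m$.
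\end{theorem}

\begin{theorem}\label{lower}
For every family of groups there are a decompressor $\V$ and a constant $c_2$ with the following property. Let $n\ge2\lambda$, $(3r+4)\lambda\le m\le rn$ and $T\ge t=(rn)^{c_2}$. Let $G_\lambda$ be $D$-hard with $D\ge T^{c_2}$. Let $d$ and $k$ be integers with $1\le d\le\frac12\log D$ and $1\le k\le n-d-1$. Then for every $F\colon(\bits^n)^r\to\bits^m$ with a circuit of size $T$ there are $w$, $x$, and a $(\V,t)$-description $p$ of $x$ given $w$, such that every $|p_i|=k$,
$$\dep^T(p)\le7\qquad\text{and}\qquad\KS^t(F(x)\mid w)\le m-d+c_2.$$
\end{theorem}
For $k=n-d-1$ the inputs are independent, each is described with a saving of only $d+1$ bits, and the output has deficiency at least $d-O(1)$. So in this range no efficient function does substantially better than copying input bits.

The last statement needs neither an assumption nor an auxiliary string. Instead the decompressors, but not the function $F$, may query an oracle that returns strings.
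\begin{theorem}\label{oracle}
Let $F\colon(\bits^n)^r\to\bits^m$ be any function, let $1\le k\le n$ and $T\ge r$. There are an oracle and a tuple $x$ such that each $x_i$ is the answer to a $k$-bit query $p_i$, the dependency $\dep^T(p)$ relative to the oracle is at most $\log r+O(1)$ for empty $w$, and $F(x)$ is the answer to a query of length at most
$$\frac kn\,m+(r+1)\log(2T)+1.$$
\end{theorem}
Thus a proof that relativizes cannot raise the complexity rate $k/n$ by more than $O(r\log T/m)$. The proof of Theorem~\ref{upper} does relativize.

Three things remain open. We do not know the right value of $m$ when $r$ is unbounded but $O(\log t)$. We cannot remove the auxiliary string from Theorem~\ref{lower}. Finally, the deficiency in that theorem is $O(m/r)$, so for unbounded $r$ the bound on the rate is proved only relative to an oracle.

\subsection{Proof idea}
To prove (\ref{def}) we must turn a short program for the output into a short and fast program for the inputs. We cannot list all strings of complexity $k$. Instead we erase the last $b=O(\log t)$ bits of each program $p_i$ and try all ways to restore them. This gives a list of $2^b=\poly(t)$ candidates for each $x_i$. We then apply Zimand's argument with balanced tables~\cite{zimand09} to the product of these lists. Nothing is known about the lists except their size, which is why an extractor for logarithmic entropy is needed.

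Two difficulties remain. The product of the lists is too large to enumerate. Also, one application of $R$ gives one bit with constant error, whereas we want $\log t$ bits per string and a constant total error in the counting. We therefore apply $R$ along the edges of a graph of degree $\Theta(\log t)$ and use the resulting bits as seeds for hashing other strings. The inputs can then be decoded one after another. Whenever a seed fails, some input lies in a very small set that the decoder can compute, and the bits saved there pay for the failure. Applying an extractor along the edges of a graph or hypergraph is a known device, see~\cite{CGGL}. The repeated division of a candidate set is familiar from embedding arguments in Ramsey theory.

For the lower bound we build a set $S$ of inputs and a set $S'$ of outputs. Both have density about $2^{-d}$, and their elements have short descriptions given a public key. About a $2^{-d}$ fraction of $S^r$ is mapped into $S'$. If all these tuples were compressible, a random program would print one of them with probability well above $2^{-d}$. We show that no fast algorithm can do that. Replace the keys by indistinguishable ones that give access to only $2^{O(\lambda)}$ elements of each set. If $m\gg r\lambda$, then most likely no accessible tuple has an accessible image, and any other element has to be guessed. Under exponential DDH we can take $\lambda=O(\log t)$.

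The change of keys comes from the lossy functions of Peikert and Waters~\cite{PW}. Zhandry~\cite{zhandry} used very lossy functions to make sparse relations among several outputs hard to satisfy. The secret tags are those of Cramer and Shoup~\cite{CS}. Making the \emph{output} set lossy as well is what lets us reach constant dependency.

Sections~\ref{table} and~\ref{shorten} prove Theorem~\ref{upper}. Sections~\ref{sets} and~\ref{search} prove Theorem~\ref{lower}. The other two theorems are proved in Sect.~\ref{random} and~\ref{completion}.

\subsection{A balanced table with many dimensions}\label{table}
Put
$$h=\lfloor r/3\rfloor,\qquad L=40\ell,\qquad b=(56+c_0)\ell,\qquad B=2^b.$$
Choose $c_1\ge\max\{120,\,56+c_0\}$ so large that Theorem~\ref{li} applies to all $n\ge c_1$. Then $L\le h$ and $b\le c_1\ell\le n$.

Rename the first $3h$ inputs as $a_1,\dots,a_h$, $u_1,\dots,u_h$, $v_1,\dots,v_h$. The remaining inputs are not used. Let $\Gamma(i)=\{i+1,\dots,i+L\}$, with indices taken cyclically in $\{1,\dots,h\}$. Every index belongs to exactly $L$ of these sets. Define
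$$\sigma_i(u)=\bigl(R(u,a_j)\bigr)_{j\in\Gamma(i)},\qquad z_i=H\bigl(v_i,\sigma_i(u_i)\bigr),\qquad\KExt(x)=z_1\dots z_h.$$
The output has $m=h\ell$ bits and is computable in time $\poly(n,r)$.

\begin{lemma}\label{balanced}
Let $A_1,\dots,A_h,U_1,\dots,U_h,V_1,\dots,V_h$ be subsets of $\bits^n$ of size $B$, and let $z\in\bits^m$. Every tuple in their product on which $\KExt$ equals $z$ has a code of $3hb-m+2$ bits. The tuple can be recovered from its code, $z$ and the sets in time $\poly(B,n,r)$.
\end{lemma}
In particular, each value of $\KExt$ occupies at most a $4\cdot2^{-m}$ fraction of the product.

\begin{proof}
We describe a random process that generates the $a_j$, then the $u_i$, then the $v_i$. To \emph{draw from a list favouring a subset} means to draw uniformly from the subset with probability $1/r$, and uniformly from the whole list otherwise. If a subset to be drawn from is empty, we use the whole list in its place.

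\emph{First stage.} Suppose $a_1,\dots,a_{j-1}$ have been chosen. For each of the $L$ indices $i$ with $j\in\Gamma(i)$, partition $U_i$ into classes by the values $R(\cdot,a_{j'})$ for $j'\in\Gamma(i)$, $j'<j$. Let $E_j$ consist of those $a\in A_j$ that divide unevenly some class of size at least $n^{c_0}$ in one of these partitions. Draw $a_j$ from $A_j$ favouring $E_j$.

\emph{Second stage.} Let $W_i$ consist of those $u\in U_i$ for which $\sigma_i(u)$ is bad for $V_i$. Draw $u_i$ from $U_i$ favouring $W_i$.

\emph{Third stage.} Draw $v_i$ uniformly from $\{v\in V_i\mid H(v,\sigma_i(u_i))=z_i\}$.

Each of these distributions can be computed by direct counting in time $\poly(B,n,r)$. By Sect.~\ref{coding} it suffices to show that every tuple with value $z$ has probability at least $2^{m-2}B^{-3h}$. Fix such a tuple. The \emph{gain} of a step is $B$ times the probability of making the right choice, given that the earlier choices were right. Every step has gain at least $1-1/r$. We now identify steps with a larger gain.

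By Corollary~\ref{split} and the inequality $2L\le2^{7\ell}$,
$$|E_j|\le L\cdot2^L\cdot2n^{c_0}\le2^{(47+c_0)\ell}=2^{-9\ell}B.$$
Call $j$ \emph{exceptional} if $a_j\in E_j$. Since $r\le2^\ell$, the choice of $a_j$ then has gain at least $2^{8\ell}$. Let $e$ be the number of exceptional indices. Call $i$ \emph{spoiled} if $\Gamma(i)$ contains more than $L/8=5\ell$ exceptional indices. By double counting, at most $8e$ indices are spoiled.

Let $i$ be unspoiled. Consider a class of the final partition of $U_i$, that is, a level set of $\sigma_i$. If it has at least $n^{c_0}$ elements, so do all earlier classes containing it. Each of the at least $35\ell$ non-exceptional indices in $\Gamma(i)$ then multiplied the size of the current class by at most $0.57<2^{-0.8}$. Hence every level set has size at most
$$\max\{n^{c_0},\,2^{-28\ell}B\}=2^{-28\ell}B.$$
Lemma~\ref{hash} now gives $|W_i|\le2^{-3\ell}B$. So if $i$ is unspoiled and $\sigma_i(u_i)$ is bad for $V_i$, the choice of $u_i$ has gain at least $2^\ell$.

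Finally, if $\sigma_i(u_i)$ is not bad for $V_i$, the choice of $v_i$ has gain at least $2^\ell/(1+1/r)\ge(1-1/r)2^\ell$.

Thus every unspoiled index contributes a factor $2^\ell$ in the second or third stage. The first stage contributes $2^{8e\ell}$, which is at least $2^\ell$ for each spoiled index. The product of all gains is at least $(1-1/r)^{3h}2^{h\ell}\ge2^m/4$.\qed
\end{proof}

\subsection{Shortening the descriptions}\label{shorten}
We prove Theorem~\ref{upper}. Let $p$ be a $(\V,t)$-description of $x$ given $w$ with all $|p_i|\ge c_1\ell\ge b$, and let $z=\KExt(x)$. Concatenating the $p_i$ shows that $\dep^T(p)\ge-O(1)$. So we may assume that $\KS^t(z\mid w)<m$.

For $i\le3h$ let $p_i'$ be $p_i$ without its last $b$ bits. Run $\V(p_i's,w)$ for $t$ steps for every $s\in\bits^b$, and collect the distinct $n$-bit outputs. Add the lexicographically first missing strings until there are exactly $B$. The resulting list contains $x_i$.

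Describe $x$ by the following data:
\begin{itemize}
\item $n$, $\ell$ and $t$ in a self-delimiting form, which takes $O(\log t)$ bits;
\item the strings $p_i'$ for $i\le3h$ and $p_i$ for $i>3h$, which take $\sum|p_i|-3hb$ bits;
\item the code from Lemma~\ref{balanced}, which takes $3hb-m+2$ bits;
\item a shortest program that prints $z$ given $w$ in time $t$.
\end{itemize}
No separators are needed, since the lengths $|p_i|$ are in the condition. The decompressor computes $z$, builds the lists, decodes the first $3h$ strings, and runs the remaining $p_i$. This takes time $\poly(B,t)$. Hence for a large enough $c$,
$$\KS^T\bigl(x\mid w,|p_1|,\dots,|p_r|\bigr)\le\sum|p_i|-m+\KS^t(z\mid w)+c\log t,$$
which is the required inequality. For a prefix of $z$, we use a program for the prefix and supply its length and the remaining bits of $z$. Theorem~\ref{upper} is proved.\qed

\begin{remark}
The extractor is also strong. If we supply an index $i$ and the $b$ erased bits of $p_i$, the program for $z$ may use $x_i$. So the same bound holds for $\KS^t(z\mid w,x_i)$ with a further loss of $O(\ell)$.
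\end{remark}

\subsection{Sets with lossy keys}\label{sets}
We turn to Theorem~\ref{lower}. All polynomial bounds in this subsection depend only on $\U$ and the family of groups, and $c_2$ is chosen larger than their degrees. Apply Lemma~\ref{digits} with $\eps=1/(16rn)$. This is possible because $2^\lambda\ge D\ge T^{c_2}$. For a group element, let $\Tag$ denote the first $d$ bits of its representation. A uniform element has any given tag with probability at most $2^{\lambda-d}/P\le16\cdot2^{-d}$.

Let $N$ be $n$ or $m$. Let $j$ be the largest integer with $q^j\le2^{N-d}$, and let $e=\lfloor2^{N-d}/q^j\rfloor$. Since $N-d\ge\lambda$, we have
$$1\le j\le N,\qquad1\le e<q,\qquad2^{N-d-1}<eq^j\le2^{N-d}.$$
Mixed-radix notation embeds $[q]^j\times[e]\times\bits^d$ into $\bits^N$. For $\mathbf a\in\varphi(J)^j$, $i\in[e]$ and $\tau\in\bits^d$, write $\langle\mathbf a,i,\tau\rangle$ for the image of $(\varphi^{-1}(\mathbf a),i,\tau)$.

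A \emph{key} consists of independent uniform $M\in\Z_P^{j\times j}$, $\beta,y_0\in\Z_P^j$ and $\xi\in\bits^N$. Its \emph{public part} is $(g^M,g^{\beta^\top M},y_0,\xi)$. The key defines the set
$$\bigl\{\,\xi\oplus\langle g^\alpha,i,\Tag(g^{\beta\cdot\alpha})\rangle\ \bigm|\ \alpha\in\Z_P^j,\ g^\alpha\in\varphi(J)^j,\ i\in[e]\,\bigr\}.$$
Its size is $e|J|^j\ge\frac{15}{16}2^{N-d-1}$, because $\eps j\le1/16$. Given $\beta$ and $\xi$, membership can be tested in polynomial time, since $g^{\beta\cdot\alpha}$ is computable from $g^\alpha$ and $\beta$.

Elements can be produced from the public part alone. For $y\in\Z_P^j$ and $i\in[e]$, put $\alpha=M(y+y_0)$. The public part allows us to compute $g^\alpha$ and $g^{\beta\cdot\alpha}$. Let $\Dec(y,i)$ be the corresponding element of the set if $g^\alpha\in\varphi(J)^j$, and let it be undefined otherwise. If $M$ is invertible, $\Dec$ is a bijection from its domain onto the set. Number the pairs $(y,i)$ from $0$ to $eP^j-1$, and note that
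\begin{equation}\label{count}
2^{N-d-1}<eP^j\le(1-\eps)^{-j}\,2^{N-d}\le2^{N-d+1}.
\end{equation}

Take independent keys for $N=n$ and $N=m$. Call their sets $S$ and $S'$, and mark everything belonging to the second key with a prime. Let $w$ consist of $n,r,m,d$, the description of the group, the advice from Lemma~\ref{digits}, and both public parts. It has length $\poly(rn)$. Call a tuple $x$ \emph{winning} if $x\in S^r$ and $F(x)\in S'$.

\begin{lemma}\label{guess}
Choose a program from any distribution that is independent of the keys, and run $\U$ on it for $T$ steps with the condition $(w,k,\dots,k)$. The probability, over the keys and the program, that the output is winning is at most $18\cdot2^{-d}$.
\end{lemma}
\begin{proof}
It suffices to treat a fixed program. First suppose that both matrices are lossy: $M=\mathbf u\mathbf v^\top$, and similarly for $M'$. For either key, call a string \emph{special} if it has the form $\xi\oplus\langle g^\alpha,i,\tau\rangle$ with $\alpha$ a multiple of $\mathbf u$. There are at most $Pe2^d\le2^{3\lambda}$ special strings for each key.

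The special strings for the second key form a set shifted by $\xi'$, which is uniform and independent of $\mathbf u'$ and of the first key. Hence the probability that \emph{some} tuple of special strings has a special image under $F$ is at most
$$2^{3\lambda r}\cdot2^{3\lambda}\cdot2^{-m}\le2^{-\lambda}\le2^{-d}.$$

Now fix $\mathbf u,\mathbf v,y_0,\xi$ and $\beta\cdot\mathbf u$ for both keys. Since $\beta^\top M=(\beta\cdot\mathbf u)\mathbf v^\top$, this fixes $w$, the output $x$ and the special strings. Outside the event just estimated, one of $x_1,\dots,x_r,F(x)$ is not special. Fix one such string. If it is not of the form $\xi\oplus\langle g^\alpha,i,\tau\rangle$ for its key, it is not in the required set. Otherwise $\alpha$ and $\mathbf u$ are linearly independent, so $\beta\cdot\alpha$ is still uniform. Then $\tau$ is the right tag with probability at most $16\cdot2^{-d}$. So with lossy matrices the probability of winning is at most $17\cdot2^{-d}$.

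Given $g^M$ and $g^{M'}$, the whole experiment can be performed by a randomized circuit of size $\poly(T)$. The circuit chooses the other parts of the keys, forms $w$, simulates $\U$, evaluates $F$, and tests membership using $\beta$ and $\beta'$. Apply Lemma~\ref{matrix} to each matrix in turn. Passing to uniform matrices changes the probability by at most $2(n+m)/D\le D^{-1/2}\le2^{-d}$.\qed
\end{proof}

\subsection{Independent strings with a simple output}\label{search}
Let $\V(p,w)$ read $p$ as the number of a pair $(y,i)$ and print $\Dec(y,i)$ for the first key. It runs in time $\poly(rn)$. By (\ref{count}), every $k$-bit string is the number of a pair.

Choose the keys and $p_1,\dots,p_r\in\bits^k$ independently and uniformly. Let $\mathcal W$ be the event that $M$ and $M'$ are invertible, all $x_i=\V(p_i,w)$ are defined, and $F(x)\in S'$. We estimate its probability in three steps.

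Both matrices are invertible with probability at least $1-2/(P-1)\ge3/4$. Fix them and the $p_i$. The uniform shift $y_0$ makes the vector $g^\alpha$ belonging to each $p_i$ uniform in $G^j$. Since $|\varphi(J)|\ge(1-2\eps)P$, all $x_i$ are defined with probability at least $1-2\eps nr=7/8$. Finally, $\xi'$ is uniform and independent of $x$. So $F(x)\in S'$ with probability $|S'|2^{-m}\ge\frac{15}{16}2^{-d-1}$. Altogether,
$$\Pr[\mathcal W]>2^{-d-2}.$$

Next we bound the probability that $\mathcal W$ holds and $\dep^T(p)>7$. We may assume $rk>7$, since otherwise it is zero. In this event $x$ is a winning tuple printed in time $T$ by a program shorter than $rk-7$ bits. There are fewer than $2^{rk-7}$ such programs. By Lemma~\ref{guess}, the expected number of winning tuples printed by them is at most $2^{rk-7}\cdot18\cdot2^{-d}$. When $M$ is invertible, a given tuple arises from at most one of the $2^{rk}$ choices of $p$. Therefore
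$$\Pr[\mathcal W\text{ and }\dep^T(p)>7]\le\tfrac{18}{128}\,2^{-d}<2^{-d-2}.$$

Consequently some outcome satisfies both $\mathcal W$ and $\dep^T(p)\le7$. In this outcome $F(x)\in S'$ and $M'$ is invertible, so $F(x)$ is a value of $\Dec'$. By (\ref{count}), it can be computed from $w$ and $m-d+1$ bits in time $\poly(rn)$. Hence $\KS^t(F(x)\mid w)\le m-d+c_2$. Theorem~\ref{lower} is proved.\qed

\subsection{Random sets in place of keys}\label{random}
We prove Theorem~\ref{oracle}. Put
$$\theta=1-k/n,\qquad m'=m-(r+1)\log(2T),\qquad d=\max\{0,\lfloor\theta m'\rfloor\}.$$
Then $m-d$ does not exceed the length stated in the theorem. The oracle is a pair of independent random injections $f\colon\bits^k\to\bits^n$ and $f'\colon\bits^{m-d}\to\bits^m$. Call $x$ winning if all $x_i$ are in the image of $f$ and $F(x)$ is in the image of $f'$.

We claim that an algorithm making $T$ queries prints a winning tuple with probability at most $(r+2)2^{-d}$. This is trivial for $d=0$, so let $d>0$. For each injection we may choose in advance a random sequence of distinct strings, which will be its image, and answer the new queries with its successive terms. If $F(x)$ is not among the answers received from $f'$, it is in the image with conditional probability at most $2^{-d}$.

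For $0\le s\le r$ consider the event that $F(x)$ is among these answers and that exactly $s$ distinct entries of $x$ are not among the answers received from $f$. At most $2^{sn}(T+r)^r$ tuples can be formed from the first $T$ terms of the first sequence and $s$ further strings. The second sequence is independent of the first, and each of its terms is uniform. So the event has probability at most
$$\min\{1,\ 2^{sn}(T+r)^r\,T\,2^{-m}\}\le\min\{1,2^{sn-m'}\}\le2^{\theta(sn-m')}.$$
Given all the answers, the $s$ further strings are all in the image of $f$ with probability at most $2^{-s(n-k)}=2^{-\theta sn}$. The product of the two bounds is $2^{-\theta m'}\le2^{-d}$. Summing over $s$ proves the claim.

Now choose the $p_i$ uniformly and let $x_i=f(p_i)$. This tuple is winning with probability $2^{-d}$. Put $\Delta=\lceil\log(r+2)\rceil+1$. Counting programs as in Sect.~\ref{search}, we see that it is winning and has dependency above $\Delta$ with probability at most $2^{-\Delta}(r+2)2^{-d}\le2^{-d-1}$. So some outcome is winning and has dependency at most $\Delta$.\qed

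\subsection{Completion of the proof}\label{completion}
It remains to derive Theorem~\ref{threshold}.

For (a), take the least integer $\ell\ge\log\max\{n,r\}$ with $\lfloor r/3\rfloor\ell\ge m$. Then $\ell=O(\log t)$, so $c_1\ell\le\min\{n,r,k\}$ for large $n$. Use the first $m$ output bits of the function from Theorem~\ref{upper}. Since $(2^\ell t)^c=t^{O(1)}$ and dependency does not decrease with the time bound, (\ref{def}) follows.

For (b) and (c), fix a family of groups given by the assumption, take $\V$ and $c_2$ from Theorem~\ref{lower}, and let $t\ge(rn)^{c_2}$. Suppose that $\KExt$ is an extractor, and let $c$ be its constant for this $\V$. Increasing $c$ only weakens (\ref{def}). So we may assume that $c\ge1$ and that $\KExt$ has circuits of size $T=t^c$. Put
$$d=\lceil(c+1)\log t\rceil,\qquad D=\max\{T^{c_2},2^{2d}\}=t^{O(1)}.$$
In case (b), the group $G_\lambda$ is $D$-hard for some $\lambda=O(\log t)$. In case (c), fix any $0<\eta<1$; then $G_\lambda$ is $D$-hard for $\lambda=\lceil n^\eta\rceil$ and large $n$. In both cases $n\ge2\lambda$ and $k\le n-d-1$ for large $n$.

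If $m\ge(3r+4)\lambda$, Theorem~\ref{lower} gives a description with dependency at most $7$ for which
$$\KS^t(\KExt(x)\mid w)\le m-(c+1)\log t+c_2.$$
For large $n$ this contradicts (\ref{def}). Hence $m<(3r+4)\lambda$ for all large $n$, which proves both parts.\qed

\begin{remark}
Parts (b) and (c) cannot be proved unconditionally without showing $\mathrm P\ne\mathrm{NP}$. Let $F(x_1,x_2)$ be the first $m=\lfloor n/10\rfloor$ bits of the product $x_1x_2$ in the field of size $2^n$. By Lindsey's lemma~\cite{CG}, every nontrivial parity of $F$ has bias at most $2^{-0.4n}$ on rectangles with sides at least $2^{0.9n}$. So if $|p_1|,|p_2|\ge0.9n$, at most $2^{|p_1|+|p_2|-m+1}$ pairs have descriptions of these lengths and a given value of $F$. If $\mathrm P=\mathrm{NP}$, the number of such pairs with a given prefix can be approximated within a factor $1\pm n^{-2}$ in time $\poly(t)$~\cite{stockmeyer}. Arithmetic coding then gives (\ref{def}). With a space bound in place of $t$, these pairs can simply be enumerated, for any $w$. So the auxiliary string alone is no obstacle to extraction from two strings.
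\end{remark}

\end{document}
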